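\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\J}{\mathcal{J}_M}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\pto}{\xrightarrow{p}}

\title{Short Proofs for Matching with Few Treated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Ferman} proved that the nearest neighbor matching estimator is asymptotically unbiased, and found its limit law, when the treated sample has fixed size and the control sample grows. We derive this theorem from one conditional characteristic function, with no auxiliary lemma. We also give a short proof that his sign-changes test is valid when both samples grow. It rests on the fact that the matched differences are exactly iid given the control sample, whether or not controls are reused. Both results are obtained under weaker assumptions than the original ones. For a fixed treated sample, we show that the symmetry condition he states does not suffice for validity of the test, and we prove a corrected statement.
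\end{abstract}

\noindent\textit{Keywords:} nearest neighbor matching, few treated units, sign-changes test

\noindent\textit{JEL Codes:} C12; C14; C21

\section{Introduction}

A common way to estimate the average treatment effect on the treated (ATT) is to compare each treated unit with its nearest neighbors (NN) among the controls. The large-sample theory of \citet{AI} for this estimator requires the numbers of treated units ($N_1$) and of controls ($N_0$) both to diverge. \citet{Ferman} studies the case in which only $N_0$ does.\footnote{All statement numbers and comments refer to the March 2021 draft, arXiv:1909.05093. \citet{AFW} survey the wider literature on few treated units.} His main theorem, Proposition 3.1, says that the mean of the estimator tends to the ATT, and that the estimation error converges in law to an average of $N_1$ independent centered variables.

We give a short proof of the full theorem. Conditional on the treated sample and on all covariates, the characteristic function of the matched differences is eventually a finite product, and each factor converges. This identifies the limit law and proves independence in the same step. None of the original conditions on the size or smoothness of the covariate densities, or on the shape of their supports, is needed.

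Ferman has two further results, on a test based on sign changes. His Proposition 4.2 states that the test is valid when $N_1$ grows slowly relative to $N_0$. Its proof works on the event that no control is used twice. We condition on the control sample instead, which makes the matched differences iid, so that only their conditional mean has to be controlled. The argument is shorter and allows $N_1$ to grow faster when there are at most three covariates. His Proposition 4.1 states that the test is valid for fixed $N_1$ under a symmetry condition. That statement is false as written: in a Gaussian model satisfying its hypotheses, a 10\% test has limiting size above 23\%. We prove it under the symmetry property that the original argument actually uses.

The tools are known, and our contribution is to combine them for this problem. Convergence of nearest neighbors is due to \citet{CH}, and conditional independence of their outcomes is a basic fact about induced order statistics \citep{Bhattacharya}. \citet{CK} find the joint limit of these outcomes at a fixed covariate value, and \citet{BCK} obtain rates under smoothness conditions. Ferman himself notes, for a conditional estimand in his Appendix B.2, that distinct points eventually have disjoint matches. Conditioning on one of two samples before applying a normal approximation is a sample-splitting device, used for NN statistics by \citet{DGLW}. Bounds of the order we need for the conditional mean appear in \citet{AI}, \citet{PTY} and \citet{VTY}; we derive ours from a single pair of treated units. The randomization arguments adapt those of \citet{Hoeffding}, \citet{Romano} and \citet{CRS}.\footnote{\citet{GR} and \citet{Jin} study paired randomization tests after optimal matching without replacement, with samples of comparable size. There the match of one treated unit depends on the other treated units, so our conditioning argument does not apply.} No result from any of these papers is assumed in our proofs.

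Section \ref{sec:setting} fixes the model. Section \ref{sec:main} states the main theorem and Section \ref{sec:inference} the results on the test. Section \ref{sec:compare} compares the arguments with the original ones, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proofs} contains the proofs, and Appendix \ref{app:other} justifies our corrections.

\section{Setting and Notation}\label{sec:setting}

A unit has a treatment indicator $W\in\{0,1\}$, covariates $X\in\mathbb{R}^k$, potential outcomes $Y(0)$ and $Y(1)$, and an observed outcome $Y=Y(W)$. The ATT is
\[
\tau=\E[Y(1)-Y(0)\mid W=1].
\]
Throughout, $Y$ and $Y(0)$ are integrable, so that $\tau$ and the conditional means below are defined.

\begin{assumption}[Sample]\label{as:sample}
The treated pairs $(Y_i,X_i)$, $i=1,\dots,N_1$, have the law of $(Y,X)$ given $W=1$. The $N_0$ control pairs $(Y_j,X_j)$, $j\in\mathcal{I}_0$, have the law of $(Y,X)$ given $W=0$. All these pairs are independent.
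\end{assumption}

\begin{assumption}[Conditional independence]\label{as:cia}
Given $X$, the variables $Y(0)$ and $W$ are independent.
\end{assumption}

Thus the law of $Y(0)$ given $X=x$ is the same in both groups. We call it $P_x$ and denote its mean by $\mu_0(x)$. Put $\mu_1(x)=\E[Y\mid X=x,W=1]$. Let $F_w$ be the law of $X$ given $W=w$, and let $\X_w$ be its support.

\begin{assumption}[Covariates]\label{as:cov}
(i) Each $F_w$ has a density $f_w$, the set $\X_0$ is compact, and $\X_1\subseteq\X_0$. (ii) On $\X_1$, the density $f_1$ is bounded and $f_0$ is bounded away from zero. Moreover, for some $\rho,t_0>0$, every ball with center in $\X_1$ and radius at most $t_0$ has at least a fraction $\rho$ of its volume in $\X_1$.
\end{assumption}

Ferman's Assumption 2.3 implies both parts. We use part (ii) only when $N_1\to\infty$.

Fix an integer $M\ge1$ and a distance $d(x,x')=[(x-x')^\top V(x-x')]^{1/2}$ with $V$ positive definite. Write $B(x,t)$ for its closed balls. For $N_0\ge M$, let $\J(i)$ index the $M$ controls closest to $X_i$, with ties broken by index, and let $R_i$ be the distance from $X_i$ to the farthest of them. The matched differences and the estimator are
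\[
D_i=Y_i-\frac1M\sum_{j\in\J(i)}Y_j,\qquad \hat\tau=\frac1{N_1}\sum_{i=1}^{N_1}D_i .
\]

\section{Asymptotic Unbiasedness and Asymptotic Distribution}\label{sec:main}

The two parts of the theorem use two different continuity conditions, which are those of \citet{Ferman}.

\begin{assumption}[Continuity]\label{as:cont}
(a) The function $\mu_0$ is continuous on $\X_0$. (b) The function $x\mapsto\int h\,dP_x$ is continuous on $\X_0$ whenever $h$ is bounded and continuous.
\end{assumption}

The limit is the error we would make with exact matches. Draw $(Y,X)$ from the treated population. Given this pair, draw $Y'_1,\dots,Y'_M$ independently from $P_X$, and set
\begin{equation}\label{eq:kappa}
\kappa=Y-\frac1M\sum_{m=1}^MY'_m-\tau .
\end{equation}
Given $X=x$, this is the variable
\begin{equation}\label{eq:split}
\underbrace{\mu_1(x)-\mu_0(x)-\tau}_{\Delta(x)}\;+\;\underbrace{\xi_x-\frac1M\sum_{m=1}^M\eta_x^m}_{e},
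\end{equation}
where $\xi_x=Y-\mu_1(x)$ and the $\eta_x^m=Y'_m-\mu_0(x)$ are independent. If $G(\cdot\,;x)$ is the CDF of \eqref{eq:split}, then $\kappa$ has CDF $\widetilde G=\int G(\cdot\,;x)f_1(x)\,dx$, which is how Ferman describes its law.

\begin{proposition}[Ferman]\label{prop:main}
Let Assumptions \ref{as:sample}, \ref{as:cia} and \ref{as:cov}(i) hold. Fix $N_1$ and let $N_0\to\infty$.
\begin{enumerate}
\item[(1)] If Assumption \ref{as:cont}(a) holds, then $\E[\hat\tau]\to\tau$.
\item[(2)] If Assumption \ref{as:cont}(b) holds, then
\[
(D_1-\tau,\dots,D_{N_1}-\tau)\dto(\kappa_1,\dots,\kappa_{N_1}),
\quad\text{and hence}\quad
\hat\tau\dto\tau+\frac1{N_1}\sum_{i=1}^{N_1}\kappa_i ,
\]
where the $\kappa_i$ are independent, with CDF $\widetilde G$ and mean zero.
\end{enumerate}
\end{proposition}

The balls $B(X_i,R_i)$ shrink to distinct points. The matched outcomes are therefore eventually independent given the covariates, and their conditional laws approach $P_{X_i}$. Appendix \ref{app:main} turns this into a proof by bounded convergence.

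\section{Inference}\label{sec:inference}

Let $N_1\ge2$ and $\alpha\in(0,1)$. To test $H_0:\tau=c$, put $S=(D_1-c,\dots,D_{N_1}-c)$. For $s\in\mathbb{R}^{N_1}$ with average $\bar s$, define\footnote{We center the denominator at $\bar s$, as in the proof of Ferman's Proposition 4.2. The display in his Section 4 centers it at $\hat\tau$, which agrees with $\bar S$ when $c=0$.}
\[
T(s)=\frac{|\bar s|}{\sqrt{\frac1{N_1-1}\sum_i(s_i-\bar s)^2}},\qquad Z(s)=\frac{\sum_is_i}{\|s\|}.
\]
Here $\|s\|$ is the Euclidean norm, $T(0)=Z(0)=0$, and $T=\infty$ at nonzero constant vectors. For $g\in\mathbf{G}=\{-1,1\}^{N_1}$, write $gs=(g_is_i)_i$. The sign-changes test rejects if $T(S)$ exceeds the $\lceil2^{N_1}(1-\alpha)\rceil$-th smallest of the values $T(gS)$, $g\in\mathbf{G}$.

As is well known \citep{Efron}, studentization plays no role here. Indeed,
\begin{equation}\label{eq:student}
\sqrt{N_1}\,T=|Z|\sqrt{\frac{N_1-1}{N_1-Z^2}}
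\end{equation}
is strictly increasing in $|Z|$, and $\|gs\|=\|s\|$. Hence the test rejects exactly when $p(S)\le\alpha$, where
\[
p(s)=2^{-N_1}\,\#\Big\{g\in\mathbf{G}:\ \Big|\sum_ig_is_i\Big|\ge\Big|\sum_is_i\Big|\Big\}.
\]

We begin with fixed $N_1$.

\begin{assumption}[Symmetry]\label{as:sym}
The law of $\kappa$ has no atoms and is symmetric about zero.
\end{assumption}

\begin{proposition}\label{prop:fixed}
Let the hypotheses of Proposition \ref{prop:main}(2) and Assumption \ref{as:sym} hold. Under $H_0$, with $N_1$ fixed and $N_0\to\infty$,
\[
\Pr(p(S)\le\alpha)\to\frac{\lfloor2^{N_1-1}\alpha\rfloor}{2^{N_1-1}}\le\alpha .
\]
\end{proposition}

The $p$-value is almost surely continuous at the limit of $S$, and at that limit the test is an exact randomization test. See Appendix \ref{app:fixed}.

\begin{remark}\label{rem:sym}
Assumption \ref{as:sym} lists the two properties of $\kappa$ on which Ferman's proof relies. The first holds if outcomes are continuously distributed given $(X,W)$. For the second, he assumes that outcomes are symmetric about their means given $(X,W)$, and that $\Delta(X)$ is symmetric among the treated. This makes each of the two terms in \eqref{eq:split} symmetric. Their sum is symmetric if they are also independent, for example if $\Delta\equiv0$ or if the error laws do not depend on $x$. It need not be symmetric otherwise, and Appendix \ref{app:counter} shows that the test can then over-reject.
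\end{remark}

When $N_1$ grows, no symmetry is required.

\begin{assumption}[Sampling rates]\label{as:rate}
$N_1\to\infty$ and $N_1^{\max\{k/2,\,1\}}/N_0\to0$.
\end{assumption}

\begin{assumption}[Outcomes]\label{as:mom}
(i) The function $\mu_0$ is Lipschitz on $\X_0$. (ii) Both $\E[Y^4\mid W=1]$ and $\sup_{x\in\X_0}\int y^4P_x(dy)$ are finite. (iii) $v:=\E[\operatorname{Var}(Y\mid X,W)\mid W=1]>0$.
\end{assumption}

Ferman assumes $N_1^r/N_0\to\theta\in(0,\infty)$ for some $r>\max\{k/2,2\}$. In both groups he also assumes Lipschitz conditional means and variances, uniformly bounded conditional error moments of order above four, and conditional variances bounded away from zero. Since $\X_0$ is compact, his conditions imply ours, so the next result contains his Proposition 4.2.

\begin{proposition}\label{prop:growing}
Let Assumptions \ref{as:sample}, \ref{as:cia}, \ref{as:cov}, \ref{as:rate} and \ref{as:mom} hold. Under $H_0$, $\Pr(p(S)\le\alpha)\to\alpha$. Moreover, the Kolmogorov distance between the sampling and randomization distributions of $Z(S)$ tends to zero in probability, and the same is true of $\operatorname{sign}(\bar S)\sqrt{N_1}\,T(S)$.
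\end{proposition}

Once the controls are given, each $D_i$ is the same function of its own pair $(Y_i,X_i)$. We are then running a sign-changes test on an iid sample, and the only question specific to matching is whether its mean is $o_p(N_1^{-1/2})$. See Appendix \ref{app:growing}.

\begin{remark}
Ferman also proposes a variant in which treated units with a common match receive the same sign. By Lemma \ref{lem} and a union bound, it differs from the test above with probability $O(N_1^2/N_0)$. The variant is therefore valid under his rates. Our extension to faster growth of $N_1$ concerns the unmodified test.
\end{remark}

\section{Comparing the Proofs}\label{sec:compare}

The original proof of Proposition \ref{prop:main} uses three lemmas: one on the matched covariates, one on the marginal law of a matched outcome, and one on shared matches. The last is proved by integrating NN densities in polar coordinates. A separate argument about continuity points of CDFs then removes the conditioning on $X_i$. Working with almost sure convergence and a joint characteristic function replaces all of this by the single display \eqref{eq:cf}.

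The original proof of Proposition \ref{prop:growing} conditions on the absence of shared matches and takes the bias bound from \citet{AI}. It handles the randomization distribution through a Borel--Cantelli lemma and a strong law for triangular arrays. Our proof consists of one elementary lemma, the second moment computation \eqref{eq:b}, and two uses of the Berry--Esseen inequality. It needs no estimates for catchment areas, on which the variance bounds of \citet{AI} and \citet{VTY} rely.

Allowing shared matches also closes a gap. Appendix \ref{app:birthday} shows that they are more frequent than Ferman's Lemma A.3 asserts, and that the series in the proof of his Lemma A.4 diverges for $2<r\le3$. Proposition \ref{prop:growing} shows that his conclusion about the test nevertheless holds.

\section{Conclusion}\label{sec:conclusion}

Two choices of conditioning give the limit theory for matching with few treated units. Conditioning on the covariates yields the limit law when $N_1$ is fixed, and conditioning on the controls reduces the case of growing $N_1$ to an iid problem. One point matters for applications. With very few treated units, symmetry has to be justified for the whole matched difference. Separate symmetry of errors and of treatment effects does not suffice when the error variance moves with the effect.

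\appendix

\section{Proof of Main Results}\label{app:proofs}

Let $\cF$ be the $\sigma$-field generated by the treated sample and the control covariates. The sets $\J(i)$ are $\cF$-measurable. By Assumptions \ref{as:sample} and \ref{as:cia}, given $\cF$ the control outcomes are independent and $Y_j$ has law $P_{X_j}$.

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

\begin{proof}
Realize the controls as the first $N_0$ terms of an infinite iid sequence. Since $X_i$ lies in the support of $F_0$, almost surely each ball $B(X_i,1/l)$, $l\in\mathbb{N}$, contains infinitely many control covariates. Hence $R_i\to0$ almost surely.

\textbf{Part 1.} The function $\mu_0$ is continuous on the compact set $\X_0$, so it is bounded. Conditioning on $\cF$ and using bounded convergence,
\[
\E[D_i]=\E[Y_i]-\E\Big[\frac1M\sum_{j\in\J(i)}\mu_0(X_j)\Big]\to\E[Y_i]-\E[\mu_0(X_i)]=\tau .
\]

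\textbf{Part 2.} The points $X_1,\dots,X_{N_1}$ are almost surely distinct, because $F_1$ has a density. So, almost surely, the balls $B(X_i,R_i)$ are pairwise disjoint for all large $N_0$, and then so are the sets $\J(i)$. For each $N_0$, disjointness is an event in $\cF$.

Let $\psi(t,x)=\int e^{-\ii ty/M}P_x(dy)$, which is continuous in $x$ by Assumption \ref{as:cont}(b). Fix $t_1,\dots,t_{N_1}\in\mathbb{R}$. Almost surely, with the equality holding for all large $N_0$,
\begin{equation}\label{eq:cf}
\E\big[e^{\ii\sum_it_iD_i}\,\big|\,\cF\big]
=\prod_{i=1}^{N_1}\Big(e^{\ii t_iY_i}\prod_{j\in\J(i)}\psi(t_i,X_j)\Big)
\longrightarrow\prod_{i=1}^{N_1}e^{\ii t_iY_i}\,\psi(t_i,X_i)^M .
\end{equation}
The $N_1$ factors on the right are independent, and by \eqref{eq:kappa} the $i$-th has expectation $\E[e^{\ii t_i(\tau+\kappa)}]$. Bounded convergence gives
\[
\E\big[e^{\ii\sum_it_iD_i}\big]\to\prod_{i=1}^{N_1}\E\big[e^{\ii t_i(\tau+\kappa)}\big],
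\]
and L\'evy's continuity theorem gives the joint limit. Finally, $\E[\kappa]=0$ because each $Y'_m$ has the law of $Y(0)$ given $W=1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

\begin{proof}
Under $H_0$, Proposition \ref{prop:main} gives $S\dto K=(\kappa_1,\dots,\kappa_{N_1})$. Let $H$ be the set of $s$ such that $|g\cdot s|=|g'\cdot s|$ for some $g,g'\in\mathbf{G}$ with $g'\ne\pm g$. It is a finite union of hyperplanes, and the $\kappa_i$ are independent and atomless, so $\Pr(K\in H)=0$. Outside $H$ the function $p$ is locally constant. By the continuous mapping theorem,
\begin{equation}\label{eq:plimit}
\Pr(p(S)\le\alpha)\to\Pr(p(K)\le\alpha).
\end{equation}

If $s\notin H$, the numbers $|g\cdot s|$ take $2^{N_1-1}$ distinct values, each twice, and $p(gs)=l/2^{N_1-1}$ when $|g\cdot s|$ is the $l$-th largest of these values. By symmetry, $gK$ has the law of $K$ for every $g$. Therefore
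\[
\Pr(p(K)\le\alpha)=\E\big[2^{-N_1}\#\{g:p(gK)\le\alpha\}\big]=\frac{\lfloor2^{N_1-1}\alpha\rfloor}{2^{N_1-1}}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:growing}}\label{app:growing}

The letter $C$ denotes finite constants that do not depend on $N_0$ or $N_1$. We need one lemma. Its first step is the standard uniform representation of NN distances \citep{BD}.

\begin{lemma}\label{lem}
Under Assumptions \ref{as:sample} and \ref{as:cov},
\[
\E[R_1^k]\le C/N_0\qquad\text{and}\qquad\Pr\big(\J(1)\cap\J(2)\ne\emptyset\big)\le C/N_0 .
\]
\end{lemma}

\begin{proof}
By Assumption \ref{as:cov}(ii) and the equivalence of norms, there are $a,A>0$ such that, for $x\in\X_1$,
\[
F_0(B(x,t))\ge at^k\quad(0\le t\le\operatorname{diam}\X_0),\qquad F_1(B(x,t))\le At^k\quad(t\ge0).
\]
The first bound is immediate for small $t$, and extends to the stated range by monotonicity after decreasing $a$.

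Given $X_1$, the distances $d(X_1,X_j)$, $j\in\mathcal{I}_0$, are iid with continuous CDF $t\mapsto F_0(B(X_1,t))$. So $F_0(B(X_1,R_1))$ is distributed as the $M$-th smallest of $N_0$ independent uniform variables, and
\[
a\,\E[R_1^k]\le\E[F_0(B(X_1,R_1))]=\frac{M}{N_0+1}.
\]
If units 1 and 2 share a match, then $d(X_1,X_2)\le2\max\{R_1,R_2\}$. The two units are exchangeable and $X_2$ is independent of $(X_1,R_1)$, so this has probability at most
\[
2\Pr\big(X_2\in B(X_1,2R_1)\big)\le2^{k+1}A\,\E[R_1^k].\qedhere
\]
\end{proof}

We also use the Berry--Esseen inequality \citep[Section XVI.5]{Feller}. If $\zeta_1,\dots,\zeta_n$ are independent and centered with $\sum_i\E[\zeta_i^2]=1$, and $\Phi$ is the standard normal CDF, then
\begin{equation}\label{eq:BE}
\sup_t\Big|\Pr\Big(\sum_i\zeta_i\le t\Big)-\Phi(t)\Big|\le6\sum_i\E|\zeta_i|^3 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:growing}]
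Write $n=N_1$. Let $\cC$ be the $\sigma$-field generated by the whole control sample, and let $\hat\mu(x)$ be the average outcome of the $M$ controls closest to $x$. Under $H_0$,
\[
S_i=Y_i-\hat\mu(X_i)-\tau .
\]
The function $\hat\mu$ is determined by the controls, so the $S_i$ are iid given $\cC$. Let $b$ and $\sigma^2$ be their conditional mean and variance. We have
\begin{equation}\label{eq:moments}
\sigma^2\ge v>0\qquad\text{and}\qquad\E[S_1^4]\le C .
\end{equation}
The first bound is the law of total variance, since $\operatorname{Var}(S_1\mid\cC,X_1)=\operatorname{Var}(Y_1\mid X_1)$. The second follows from Assumption \ref{as:mom}(ii), since $\E[\hat\mu(X_1)^4\mid\cF]\le\sup_x\int y^4P_x(dy)$ by Jensen's inequality.

\textbf{The conditional mean.} Put $\delta_i=\hat\mu(X_i)-\mu_0(X_i)$. Given $\cC$, the variables $\delta_1$ and $\delta_2$ are independent with mean $-b$, so $\E[b^2]=\E[\delta_1\delta_2]$. Now condition on $\cF$ instead. The Lipschitz condition gives $|\E[\delta_i\mid\cF]|\le CR_i$. The covariance
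\[
\operatorname{Cov}(\delta_1,\delta_2\mid\cF)=\frac1{M^2}\sum_{j\in\J(1)\cap\J(2)}\operatorname{Var}(Y_j\mid X_j)
\]
is bounded, and it vanishes unless the two units share a match. Since $\E[R_1R_2]\le\E[R_1^2]$, Lemma \ref{lem} yields
\begin{equation}\label{eq:b}
\E[b^2]\le C\,\E[R_1^2]+C\Pr\big(\J(1)\cap\J(2)\ne\emptyset\big)\le C N_0^{-\min\{2/k,\,1\}} .
\end{equation}
The last step uses Jensen's inequality if $k\ge2$, and $R_1^2\le R_1\operatorname{diam}\X_0$ if $k=1$. By Assumption \ref{as:rate}, $\sqrt n\,b\pto0$.

\textbf{The sampling distribution.} Apply \eqref{eq:BE}, given $\cC$, to $\zeta_i=(S_i-b)/(\sigma\sqrt n)$. By \eqref{eq:moments}, the right side has expectation $O(n^{-1/2})$, so $\sum_i\zeta_i\dto N(0,1)$. Also, since the $S_i^2$ are conditionally iid with mean $\sigma^2+b^2$,
\[
\E\Big[\big(\|S\|^2/n-\sigma^2-b^2\big)^2\Big]\le\E[S_1^4]/n\to0 .
\]
As $\sigma^2\ge v$, it follows that $\|S\|/(\sigma\sqrt n)\pto1$. In particular $\Pr(S=0)\to0$, and we may ignore that event. By Slutsky's lemma,
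\begin{equation}\label{eq:Z}
Z(S)=\frac{\sum_i\zeta_i+\sqrt n\,b/\sigma}{\|S\|/(\sigma\sqrt n)}\dto N(0,1).
\end{equation}

\textbf{The randomization distribution.} Let $g$ be uniform on $\mathbf{G}$ and independent of the data. Apply \eqref{eq:BE}, given $S$, to the variables $g_iS_i/\|S\|$:
\begin{equation}\label{eq:Zstar}
\sup_t\big|\Pr(Z(gS)\le t\mid S)-\Phi(t)\big|\le\frac{6\sum_i|S_i|^3}{\|S\|^3}=O_p(n^{-1/2}).
\end{equation}
Here $\sum_i|S_i|^3=O_p(n)$ by \eqref{eq:moments}, and $\|S\|^2\ge nv/2$ with probability tending to one.

By \eqref{eq:Zstar}, $p(S)=2\Phi(-|Z(S)|)+o_p(1)$. By \eqref{eq:Z}, this converges in law to a uniform variable on $[0,1]$, so $\Pr(p(S)\le\alpha)\to\alpha$. Since $\Phi$ is continuous, the CDFs in \eqref{eq:Z} converge uniformly, and together with \eqref{eq:Zstar} this gives the claim about Kolmogorov distance for $Z(S)$. By \eqref{eq:student}, the signed studentized statistic is a strictly increasing function of $Z$, and applying one such function to both distributions leaves their Kolmogorov distance unchanged.
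\end{proof}

\section{Other Results}\label{app:other}

Nothing in this appendix is used in the proofs above.

\subsection{Separate symmetry of errors and effects is not enough}\label{app:counter}

Let $k=1$, let $X$ be uniform on $[-1,1]$ in both groups, and let $U$ be standard normal and independent of $(X,W)$. For $\lambda>0$, set
\[
Y(w)=wX+(1+1/M)^{-1/2}e^{-\lambda X}U .
\]
The outcomes are conditionally Gaussian, with continuous means and positive continuous variances. Also $\mu_1(X)-\mu_0(X)=X$ is symmetric about $\tau=0$. Thus every hypothesis of Ferman's Proposition 4.1 holds with $c=0$. Given $X=x$, the variable $\kappa$ is $N(x,e^{-2\lambda x})$. By bounded convergence,
\[
q_\lambda:=\Pr(\kappa>0)=\frac12\int_{-1}^1\Phi(xe^{\lambda x})\,dx\longrightarrow\frac34\qquad(\lambda\to\infty).
\]

Take $N_1=5$ and $\alpha=0.1$. The values of $p$ are positive multiples of $1/16$, so $p(s)\le0.1$ exactly when only $g=\pm(1,\dots,1)$ are counted in $p(s)$. This happens exactly when the five coordinates of $s$ are all positive or all negative. The proof of \eqref{eq:plimit} did not use symmetry, so the rejection probability tends to $q_\lambda^5+(1-q_\lambda)^5$ as $N_0\to\infty$. This number approaches $61/256\approx0.238$ as $\lambda\to\infty$. It therefore exceeds $0.23$ for every sufficiently large fixed $\lambda$.

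\subsection{How often matches are shared}\label{app:birthday}

Let $N_1\le N_0$, and let $\Omega$ be the event that the sets $\J(i)$ are pairwise disjoint. Given the controls, the closest matches of the treated units are $N_1$ iid draws from a set of $N_0$ elements. On $\Omega$ these draws are distinct. By Maclaurin's inequality, the probability that they are distinct is largest when they are uniform. This gives the birthday bound
\[
\Pr(\Omega)\le\prod_{l=1}^{N_1-1}\Big(1-\frac l{N_0}\Big)\le\exp\Big(-\frac{N_1(N_1-1)}{2N_0}\Big).
\]
Suppose that $N_1^r/N_0\to\theta\in(0,\infty)$. If $1<r\le2$, then $\Pr(\Omega)$ does not tend to one, contrary to case (ii) of Ferman's Lemma A.3. If $r>2$, the bound and Lemma \ref{lem} show that $\Pr(\Omega^c)$ has exact order $N_1^{2-r}$. It then tends to zero, but it is summable over $N_1$ only when $r>3$.

\end{document}
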